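# Minimax Thresholds for Variable Selection in Varying-Coefficient Models With Unequal Numbers of Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a coefficient function can be and still be selected in a longitudinal varying-coefficient model. The numbers of measurements per subject are arbitrary, and the within-subject covariance is unknown. We assume a fixed number of bounded, noncollinear covariates, iid observation times, and coefficients of known Hölder smoothness $\alpha>1/2$. When the errors are only assumed to have bounded variance, we find the minimax selection threshold for every design. With bounded fourth moments and $\alpha\ge3/4$, the threshold has a different formula, which is attained by estimating the covariance nonparametrically. The two thresholds agree for balanced designs but can differ by a power of the sample size otherwise. In particular, a densely and a sparsely observed cohort can together reveal effects polynomially smaller than either can alone. The condition $\alpha\ge3/4$ is sharp: below it, the second formula fails for some designs, even with Gaussian errors.

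KEY WORDS: Longitudinal data; Minimax lower bound; Moment condition; Unbalanced design; Working covariance.

## 1. INTRODUCTION

The varying-coefficient model for repeated measurements is

$$y_{ij}=\mathbf x_i(t_{ij})^T\boldsymbol\beta(t_{ij})+\eta_i(t_{ij})+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J_i, \tag{1}$$

where $\boldsymbol\beta=(\beta_1,\dots,\beta_p)^T$ consists of smooth functions on $[0,1]$, $\eta_i$ is a subject-level error process, and $e_{ij}$ is measurement error. Variable selection means recovering $\mathcal A=\{k:\beta_k\ne0\}$. We call $(J_1,\dots,J_n)$ the *design*.

Wang, Li, and Huang (2008), henceforth WLH, proved that a group SCAD estimator recovers $\mathcal A$, allowing unequal $J_i$ and an arbitrary error process of bounded variance. Their penalty level must dominate the estimation error, and their argument needs the nonzero $L_2$ norms $\|\beta_k\|$ to exceed that level. They remarked that working independence does not harm selection consistency, and they left nonparametrically estimated correlation for future work. We ask how weak the signals can be, and whether the correlation matters for weak signals.

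Much of the later theory concerns estimation. Klopp and Pensky (2015) gave minimax rates with one measurement per subject. Cai and Yuan (2011) and Law and Ritov (2021) gave rates in terms of the harmonic mean of the $J_i$, and Zhang and Wang (2018) optimized subject weights.

Selection is closer to testing. For $n$ independent observations the testing rate is $n^{-2\alpha/(4\alpha+1)}$ (Ingster and Suslina 2003). Patilea and Saidi (2026) studied tests for a mean function with sparse longitudinal data. Mostafaiy and Dawood (2026) obtained the classical rate, in the total number of observations, for designs whose arithmetic and harmonic means are comparable. For a Gaussian vector, the squared testing rate is the Frobenius norm of the covariance (Laurent, Loubes, and Marteau 2012), and Blanchard and Fermanian (2021) treated iid vectors with unknown covariance. Li, Chen, Wang, and Yu (2023) showed that having fewer than four moments changes testing rates in a change-point model with independent entries. We know of no matching bounds for testing or selection under arbitrary designs.

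Our answer is expressed through $N(u)=\sum_{i}\min(J_i,u)$. Define

$$\omega_n^2=\sup_{u\ge1}\min\Big\{u^{-2\alpha},\frac{\sqrt u}{N(\sqrt u)}\Big\},\qquad \delta_n^2=\sup_{u\ge1}\min\Big\{u^{-2\alpha},\frac{\sqrt u}{N(u)}\Big\}. \tag{2}$$

Then $n^{-1/2}\le\delta_n\le\omega_n\le n^{-2\alpha/(4\alpha+1)}$. For fixed $p$ and $\alpha>1/2$, and under the conditions of Section 5, we prove three results.

1. With bounded error variances, as in WLH, the selection threshold is $\omega_n$.
2. With bounded fourth moments and $\alpha\ge3/4$, it is $\delta_n$. For $\alpha=2$, moments of order $2+2/11$ suffice.
3. For $\alpha<3/4$ there are designs on which every procedure misses $\delta_n$ by a power of $n$, even for Gaussian errors.

Section 2 reduces selection to estimation of a norm. Sections 3 and 4 give the algorithm and its tuning. Section 5 states the theorems, Section 6 evaluates them on three designs, and Section 7 discusses their limits. Proofs are in the Appendix.

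## 2. BASIS EXPANSION AND ESTIMATION OF COEFFICIENT NORMS

Divide $[0,1]$ into $L$ equal cells and let $\ell=\lceil\alpha\rceil$. Let $\mathbf B(t)\in\mathbb R^{\ell L}$ be the orthonormal basis of piecewise Legendre polynomials of degree below $\ell$, so that $|\mathbf B(t)|^2\le\ell^2L$. Put

$$\mathbf U_{ij}=\mathbf x_i(t_{ij})\otimes\mathbf B(t_{ij}),\qquad G=E(\mathbf U_{ij}\mathbf U_{ij}^T),\qquad \gamma^*=G^{-1}E(\mathbf U_{ij}y_{ij}).$$

The subvector $\gamma_k^*$ belonging to covariate $k$ has Euclidean norm close to $\|\beta_k\|$. We estimate this norm by an inner product of independent estimates, as in Bai and Saranadasa (1996) and Chen and Qin (2010).

**Lemma 1.** Let $\hat\theta_1,\hat\theta_2$ be independent, with mean $\theta$ and covariance matrices satisfying $\|V_1\|_F,\|V_2\|_F\le v$. Then $T=\{\max(\hat\theta_1^T\hat\theta_2,0)\}^{1/2}$ satisfies $E(T-|\theta|)^2\le3v$.

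Thus subjects should be combined to make the Frobenius norm of the covariance small, whereas estimation calls for a small trace. With scalar weights, this leads to counting at most $\sqrt L$ measurements per subject. Matrix weights can do better. In directions of large between-subject variation they weight subjects about equally, and in the other directions they favor subjects with many measurements.

## 3. COMPUTATIONAL ALGORITHM

The algorithm combines a cross-fitted one-step correction (see, e.g., Newey and Robins 2018) with an estimated working covariance in the spirit of Liang and Zeger (1986).

*Step 1.* Keep the first $J_i\wedge L$ measurements of subject $i$, and write $J_i$ for this number. This does not change $N(u)$ for $u\le L$. Sort the subjects by $J_i$ and deal them cyclically into groups $I_0,I_1,I_2,I_3$. Put $N_a(u)=\sum_{i\in I_a}(J_i\wedge u)$.

*Step 2.* From $I_0$, compute $\hat G=N_0(L)^{-1}\sum_{i\in I_0}\sum_j\mathbf U_{ij}\mathbf U_{ij}^T$ and the ordinary least squares estimate of $\gamma^*$. Project the subvector belonging to each cell onto the ball of radius $C_0L^{-1/2}$, and call the result $\tilde\gamma$. If $\hat G$ is singular, set every $T_k=0$ and select nothing.

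*Step 3.* Fix $k$, and let $A_k$ consist of the rows of $\hat G^{-1}$ belonging to covariate $k$. For $i\notin I_0$, put

$$r_{ij}=y_{ij}-\mathbf U_{ij}^T\tilde\gamma,\qquad Z_i=J_i^{-1}\sum_jA_k\mathbf U_{ij}r_{ij}.$$

*Step 4, fixed-weight version.* For $a=1,2$, set

$$\hat\theta_a=\tilde\gamma_k+\sum_{i\in I_a}w_iZ_i,\qquad w_i=\frac{J_i\wedge\sqrt L}{N_a(\sqrt L)}. \tag{3}$$

*Step 4, estimated-covariance version.* Write $Z_i=Z_i^-+Z_i^+$, where $Z_i^-$ contains the terms with $|r_{ij}|\le\tau$. Let $I'=\{i\in I_3:J_i\ge H\}$, $N'=\sum_{i\in I'}J_i$, and $h_i=J_i\wedge H$. For $a=1,2$ and $i\in I_a$, put

$$\hat\Lambda=\frac1{N'}\sum_{i'\in I'}J_{i'}Z_{i'}^-(Z_{i'}^-)^T,\qquad W_i=\Big\{\sum_{i'\in I_a}(\hat\Lambda+\mathbf I/h_{i'})^{-1}\Big\}^{-1}(\hat\Lambda+\mathbf I/h_i)^{-1},$$

and set

$$\hat\theta_a=\tilde\gamma_k+\sum_{i\in I_a}(W_iZ_i^-+w_iZ_i^+). \tag{4}$$

*Step 5.* Put $T_k=\{\max(\hat\theta_1^T\hat\theta_2,0)\}^{1/2}$ and select $\hat{\mathcal A}=\{k:T_k>\lambda_n\}$.

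## 4. SELECTION OF TUNING PARAMETERS

Let $v_n=\omega_n$ for the fixed-weight version and $v_n=\delta_n$ for the other. Take $L$ to be the largest integer with $L^{-\alpha}>v_n$. Then $L\to\infty$ and $L^{-\alpha}\asymp v_n$. By (2), in the two cases respectively,

$$\frac{\sqrt L}{N(\sqrt L)}\le\omega_n^2,\qquad\text{or}\qquad\frac{\sqrt u}{N(u)}\le\delta_n^2\quad(1\le u\le L). \tag{5}$$

In both cases,

$$N(L)\ge L^{2\alpha+1/2}. \tag{6}$$

Let $H$ be the largest integer not exceeding $L$ for which $\sum_{i:J_i\ge H}(J_i\wedge L)\ge N(L)/2$. When the errors have $m>2$ moments, take $\tau=L^{1/\{4(m-2)\}}$. The constant $C_0$ is specified in the proof of Lemma A.3. The cutoff $\lambda_n$ is any sequence with $\lambda_n/v_n\to\infty$.

## 5. LARGE-SAMPLE PROPERTIES

Fix $p\ge1$, $\alpha>1/2$, $m\in[2,4]$, and $M\ge3$. The integers $J_i\ge1$ are nonrandom and may depend on $n$ in any way. Let $\mathcal P_m$ be the class of models (1) satisfying the following conditions.

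(C1) The jointly measurable processes $(\mathbf x_i,\eta_i)$ are iid. The $t_{ij}$ are iid with an unknown density $f$, where $1/M\le f\le M$. The $e_{ij}$ are iid with mean 0. These three families are independent.

(C2) For all $t$, the coordinates of $\mathbf x_i(t)$ are bounded by $M$ in absolute value, and the eigenvalues of $E\{\mathbf x_i(t)\mathbf x_i(t)^T\}$ are at least $1/M$.

(C3) For all $t$, $E\{\eta_i(t)\mid\mathbf x_i\}=0$ and $E|\eta_i(t)|^m\le M$. Also $E|e_{ij}|^m\le M$.

(C4) For all $k,t,t'$, $|\beta_k(t)|\le M$ and $|\beta_k^{(\ell-1)}(t)-\beta_k^{(\ell-1)}(t')|\le M|t-t'|^{\alpha-\ell+1}$.

For $m=2$ these are essentially the conditions of WLH, with their approximation error quantified by (C4). No smoothness is required of $f$, $\mathbf x_i$, or $\eta_i$. Define

$$R_n(v)=\inf_{\hat{\mathcal A}}\ \sup\big\{P(\hat{\mathcal A}\ne\mathcal A):P\in\mathcal P_m,\ \|\beta_k\|\ge v\text{ for all }k\in\mathcal A\big\}.$$

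We call $v_n$ the *selection threshold* if $R_n(a_nv_n)\to0$ whenever $a_n\to\infty$, and $\liminf R_n(a_nv_n)\ge1/2$ whenever $0<a_n\to0$.

**Theorem 1.** Let $m=2$ and $\alpha>1/2$. For every sequence of designs, the following hold:

a. The fixed-weight version satisfies $\max_k|T_k-\|\beta_k\||=O_p(\omega_n)$ uniformly over $\mathcal P_2$.

b. If $0<a_n\to0$, then $\liminf R_n(a_n\omega_n)\ge1/2$.

By part a, Step 5 is consistent whenever all nonzero norms are at least $2\lambda_n$. Hence $\omega_n$ is the selection threshold. Least squares refitted on $\hat{\mathcal A}$ then equals the oracle estimator with probability tending to 1.

**Theorem 2.** For every sequence of designs, the following hold:

a. If $2<m\le4$ and $(m-2)(8\alpha-5)\ge2$, the estimated-covariance version satisfies $\max_k|T_k-\|\beta_k\||=O_p(\delta_n)$ uniformly over $\mathcal P_m$.

b. For any $\alpha>1/2$ and $m\in[2,4]$, if $0<a_n\to0$, then $\liminf R_n(a_n\delta_n)\ge1/2$. This holds even on a subclass with Gaussian errors whose covariance is known.

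The next result shows that part a needs conditions on both smoothness and moments.

**Theorem 3.** Let $\alpha>1/2$ and $m\in[2,4]$. In each of the following cases there are a constant $c>0$ and designs with only two distinct values of $J_i$ for which $\liminf R_n(n^c\delta_n)\ge1/2$:

a. $\alpha<3/4$. Here the errors may be restricted to be Gaussian, and one can take $c=(3-4\alpha)/128$.

b. $(m-2)(4\alpha-1)<1$.

**Corollary 1.** Let $m=4$ and $\alpha>1/2$. Then $\delta_n$ is the selection threshold for every sequence of designs if and only if $\alpha\ge3/4$.

This is immediate from Theorems 2 and 3a.

*Remark 1.* All our lower bounds test the intercept function and use errors independent of the covariates, as WLH assume. Multiplying each subject's responses by an observed random sign transfers them to a $\pm1$ covariate. The errors then still satisfy (C3), and in the Gaussian constructions they remain independent of the covariates.

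*Remark 2.* The gaps above $\delta_n$ come from not knowing the covariance. Consider the mean model, with $p=1$, $x\equiv1$, and $f\equiv1$, in which all the lower bounds hold. If the covariance function of $\eta_i$ is known, the rate $\delta_n$ is attainable there with two moments and any $\alpha>1/2$. This is proved at the end of Section A.4.

## 6. APPLICATIONS TO THREE DESIGNS

Values $u>n$ do not affect (2), because then $u^{-2\alpha}<1/n$. In each example we substitute $N(u)$ into (2) and balance the terms.

### 6.1 Balanced Designs

If $J_i\equiv J$, then $N(u)=n(J\wedge u)$ and

$$\omega_n=\delta_n=\max\{n^{-1/2},(nJ)^{-2\alpha/(4\alpha+1)}\}.$$

Extra moments and estimated covariances bring no gain in rate. For $\alpha=2$ and bounded $J$, the threshold is $n^{-4/9}$, whereas the penalty level of WLH must dominate $n^{-2/5}$.

### 6.2 A Dense Cohort Within a Sparse Study

Suppose that $n_1$ subjects have $n$ measurements each, where $1\le n_1\le n/2$, and the rest have one. Then $N(u)\asymp n+n_1u$ for $u\le n$, so

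$$\omega_n\asymp\min\{n^{-2\alpha/(4\alpha+1)},n_1^{-1/2}\},\qquad\delta_n\asymp\min\{n^{-2\alpha/(4\alpha+1)},(nn_1)^{-1/4}\}. \tag{7}$$

With two moments, the whole study has the same threshold as the better cohort. With four moments and $\alpha\ge3/4$ it can beat both. For example, let $\alpha=1$ and $n_1\asymp n^{4/5}$. Each cohort alone has threshold $n^{-2/5}$, while together they have threshold $n^{-9/20}$.

The dense cohort identifies the main directions of between-subject variation and looks for signal orthogonal to them. The sparse cohort then has only those few directions to examine.

### 6.3 Heavy-Tailed Numbers of Measurements

Let $J_i=\lceil(n/i)^{1/\kappa}\rceil$ with $0<\kappa<1$. Then $N(u)\asymp nu^{1-\kappa}$ for $u\le n$, so

$$\omega_n\asymp n^{-2\alpha/(4\alpha+\kappa)},\qquad\delta_n\asymp n^{-2\alpha/\{4\alpha+\max(2\kappa-1,0)\}}.$$

For comparison, the variance bound underlying the argument of WLH is $\sum_iw_i^2J_i(L+J_i-1)/(\sum_iw_iJ_i)^2$. By the Cauchy–Schwarz inequality, it is at least $L/N(L)$ for any subject weights. With approximation error of order $L^{-\alpha}$, their penalty level must therefore dominate $n^{-\alpha/(2\alpha+\kappa)}$.

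For $\alpha=2$ and $\kappa=1/2$, this level is $n^{-4/9}$, while $\omega_n\asymp n^{-8/17}$ and $\delta_n\asymp n^{-1/2}$. Four moments thus give a parametric threshold, although the median $J_i$ is bounded.

## 7. DISCUSSION

Theorem 1 identifies how far the signal condition of WLH can be weakened under their moment assumption. Working independence with capped weights is optimal there. With enough smoothness and slightly lighter tails, estimating the covariance can change the exponent of the threshold in unbalanced designs.

Several questions remain. For $2<m<4$ our sufficient and necessary conditions do not meet. At $\alpha=2$, for instance, $\delta_n$ is always attainable when $m\ge2+2/11$, and it is not always attainable when $m<2+1/7$. We have not found the exact threshold when $m>2$ and $\alpha<3/4$. Our tuning uses $\alpha$, $m$, and $M$. Finally, the least favorable error processes may oscillate rapidly, so smoothness assumptions on $\eta_i$ could lower the thresholds.

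## APPENDIX: PROOFS

Constants $C$ depend only on $(p,\alpha,m,M)$, and $n$ is large. All $O_p$ and $o_p$ statements are uniform over the class. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. We often use that $0\preceq V\preceq V'$ implies $\|V\|_F\le\|V'\|_F$.

### A.1 Proof of Lemma 1

Let $D=\hat\theta_1^T\hat\theta_2-|\theta|^2$. Then

$$ED^2=\operatorname{tr}(V_1V_2)+\theta^T(V_1+V_2)\theta\le v^2+2v|\theta|^2.$$

Moreover, $(T-|\theta|)^2\le\min(|D|,D^2/|\theta|^2)$. Use the first bound if $|\theta|^2\le v$ and the second otherwise. ∎

### A.2 Useful Lemmas

In Lemmas A.1–A.3 and in the proofs of the upper bounds, $J_i\le L$ by Step 1.

**Lemma A.1.** For $1\le u\le L$ and each $a$, we have $N_a(u)\ge N(u)/5$ and $N(u\wedge H)\ge N(u)/2$. Also $N'\ge N(L)/9$.

*Proof.* When a monotone list of numbers in $[0,b]$ is dealt cyclically into four groups, the group totals differ by at most $b$. Hence $N_a(u)\ge N(u)/4-u$ and $N'\ge N(L)/8-L$. By (6), $N(u)/u\ge N(L)/L\to\infty$, which gives the first and last claims.

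The second claim is trivial for $u\le H$. If $H<u\le L$, the maximality of $H$ gives $N(H)\ge\sum_{i:J_i\le H}J_i\ge N(L)/2\ge N(u)/2$. ∎

**Lemma A.2.** Let $A$ be a fixed matrix with $\|A\|\le C$. Let $\rho_{ij}=\rho(\mathbf x_i,\eta_i,t_{ij},e_{ij})$ for a fixed function $\rho$, with $E(\rho_{ij}^2\mid t_{ij})\le\kappa_2$. Put $Z_i=J_i^{-1}\sum_jA\mathbf U_{ij}\rho_{ij}$. There is a matrix $\Lambda\succeq0$, the same for all $i$, such that

$$\operatorname{tr}\Lambda\le C\kappa_2,\qquad\Lambda\preceq E(Z_iZ_i^T)\preceq\Lambda+C\kappa_2\mathbf I/J_i.$$

If also $E(\rho_{ij}^4\mid t_{ij})\le\kappa_4$, then $E|Z_i|^4\le C\kappa_4L^2/J_i^2$.

*Proof.* For a unit vector $\gamma$, we have $(\gamma^T\mathbf U_{ij})^2\le pM^2\sum_k\{\gamma_k^T\mathbf B(t_{ij})\}^2$. The right side depends only on $t_{ij}$ and has mean at most $C$.

Write $\xi_{ij}=A\mathbf U_{ij}\rho_{ij}$ and $\bar\xi_i=E(\xi_{ij}\mid\mathbf x_i,\eta_i)$. The preceding bound gives $D:=E(\xi_{ij}\xi_{ij}^T)\preceq C\kappa_2\mathbf I$. With the Cauchy–Schwarz inequality it also gives $|\bar\xi_i|^2\le CE(\rho_{ij}^2\mid\mathbf x_i,\eta_i)$. Thus $\Lambda=E(\bar\xi_i\bar\xi_i^T)$ has trace at most $C\kappa_2$, and $\Lambda\preceq D$ by Jensen's inequality. Since the $\xi_{ij}$ are iid given $(\mathbf x_i,\eta_i)$,

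$$E(Z_iZ_i^T)=\Lambda+(D-\Lambda)/J_i.$$

For the fourth moment, write $j\sim j'$ if $t_{ij}$ and $t_{ij'}$ lie in the same cell. Vectors $\mathbf U_{ij}$ from different cells are orthogonal, so

$$J_i^2|Z_i|^2\le CL\sum_{j\sim j'}|\rho_{ij}\rho_{ij'}|.$$

Let $\nu_j=\#\{j':j'\sim j\}$. Minkowski's inequality, conditionally on the times, gives $J_i^4E|Z_i|^4\le CL^2\kappa_4E(\sum_j\nu_j)^2$. Each $\nu_j-1$ is dominated by a binomial variable with parameters $(L,M/L)$. Hence $E(\sum_j\nu_j)^2\le CJ_i^2$. ∎

**Lemma A.3.** With probability tending to 1, $\|\hat G^{-1}\|\le2M^2$. The vector $\theta=\tilde\gamma_k+A_kG(\gamma^*-\tilde\gamma)$ satisfies $|\theta|=\|\beta_k\|+O_p(L^{-\alpha})$.

*Proof.* By (C1) and (C2), the eigenvalues of $G$ lie in $[M^{-2},pM^3]$. The function with coefficients $\gamma^*$ is the best approximation to $\boldsymbol\beta$ in the norm $[E\{\mathbf x_i(t_{ij})^T\boldsymbol\beta(t_{ij})\}^2]^{1/2}$, which is equivalent to the $L_2$ norm. Taylor's theorem therefore gives $||\gamma_k^*|-\|\beta_k\||\le CL^{-\alpha}$.

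The matrices $G$ and $\hat G$ are block diagonal, with one block of size $p\ell$ per cell. Each cell subvector of $E(\mathbf U_{ij}y_{ij})$ has norm at most $CL^{-1/2}$. Hence each cell subvector of $\gamma^*$ has norm at most $C_0L^{-1/2}$, for a constant $C_0=C_0(p,\alpha,M)$. With this choice, the projection in Step 2 cannot increase the distance to $\gamma^*$. Also $|\mathbf U_{ij}^T\gamma^*|$ and $|\mathbf U_{ij}^T\tilde\gamma|$ are at most $C$.

Write $N_0=N_0(L)$. The contribution of subject $i$ to an entry of $N_0\hat G$ is at most $CL$ times a binomial count with mean at most $MJ_i/L\le M$. Its $q$th absolute moment is therefore at most $C_qL^{q-1}J_i$.

Rosenthal's (1970) inequality states that, for independent centered variables and $q\ge2$,

$$E\Big|\sum X_i\Big|^q\le C_q\Big\{\Big(\sum EX_i^2\Big)^{q/2}+\sum E|X_i|^q\Big\}.$$

As $N_0\ge L$, each entry of $\hat G-G$ has $q$th absolute moment at most $C_q(L/N_0)^{q/2}$. There are $L$ blocks of fixed size, so

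$$\|\hat G-G\|=O_p\{L^{1/q}(L/N_0)^{1/2}\}.$$

Choose $q$ with $1/q<\alpha-1/2$. Since $L/N_0\le5L^{1/2-2\alpha}$, this bound is $o_p(1)$, which proves the first claim.

The vectors $\sum_j\mathbf U_{ij}(y_{ij}-\mathbf U_{ij}^T\gamma^*)$ are independent and centered. By Lemma A.2 their mean squared norms are at most $CLJ_i$. Thus $|\tilde\gamma-\gamma^*|=O_p\{(L/N_0)^{1/2}\}$. Finally,

$$\theta-\gamma_k^*=A_k(\hat G-G)(\tilde\gamma-\gamma^*)$$

has norm $O_p(L^{1/q+1/2-2\alpha})=o_p(L^{-\alpha})$. ∎

The lower bounds share the following setup. Take $f\equiv1$ and $e_{ij}\sim N(0,1)$. The first covariate equals 1, and the others are independent time-invariant random signs with zero coefficients.

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)$, with $0\le\psi\le1$. For a partition into $K$ equal cells, put $\psi_c(t)=\psi(Kt-c+1)$. The function $\sum_cb_c\psi_c$ has squared norm $\|\psi\|^2K^{-1}\sum_cb_c^2$. For a constant $c_0>0$, it satisfies (C4) whenever $\max_c|b_c|\le c_0K^{-\alpha}$.

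Every selector gives a test of $\beta_1=0$. So $\liminf R_n(v_n)\ge1/2$ follows if we find two priors with the following properties. With prior probability tending to 1, they give models in $\mathcal P_m$ with $\beta_1=0$ and with $\|\beta_1\|\ge v_n$, respectively. The total variation distance between the resulting laws of the data tends to 0.

**Lemma A.4.** Suppose that $K=K_n$ and $\pi=\pi_n\in(0,1)$ satisfy $\pi^{1-1/m}\le c_0K^{-\alpha}$ and $\pi N(\sqrt K)/\sqrt K\to0$. Then $\liminf R_n(\|\psi\|\pi^{1-1/m})\ge1/2$.

*Proof.* We use a no-collision argument, of the kind familiar from uniformity testing (see Paninski 2008). Under both priors, draw $\phi=\sum_c\sigma_c\psi_c$ with independent uniform signs $\sigma_c$. Let $D_i$ be Bernoulli($\pi$) variables and $s_i$ uniform signs, all independent. The two models are

$$\beta_1=0,\quad\eta_i=\pi^{-1/m}D_is_i\phi;\qquad\qquad\beta_1=\pi^{1-1/m}\phi,\quad\eta_i=\pi^{-1/m}(D_i-\pi)\phi.$$

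Given $\phi$, both have iid centered errors with $E|\eta_i(t)|^m\le1$. The noiseless curve of subject $i$ is $\pi^{-1/m}D_is_i\phi$ in the first model and $\pi^{-1/m}D_i\phi$ in the second.

Condition on the times and the $D_i$, and suppose that no cell is visited by two different subjects with $D_i=1$. Over the pairs $(i,c)$ such that $D_i=1$ and $i$ visits $c$, both $(s_i\sigma_c)$ and $(\sigma_c)$ are then families of independent uniform signs. Hence the two conditional laws of the data coincide.

It remains to bound the probability of a collision. Put $z=\pi N(\sqrt K)/\sqrt K$. The probability that $D_i=1$ for some subject with $J_i>\sqrt K$ is at most $z$. Among the remaining subjects, a collision has probability at most $\pi^2\sum_{i<i'}J_iJ_{i'}/K\le z^2$. The total variation distance is thus at most $z+z^2\to0$. ∎

### A.3 Proof of Theorem 1

For part a, condition on the data of $I_0$, on the event that $\|\hat G^{-1}\|\le2M^2$. Then $E(|r_{ij}|^m\mid t_{ij})\le C$. The two estimates (3) are independent, with the mean $\theta$ of Lemma A.3.

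For any scores as in Lemma A.2 with $A=A_k$, we have $\|\Lambda\|_F\le\operatorname{tr}\Lambda\le C\kappa_2$. Therefore

$$\Big\|\operatorname{cov}\Big(\sum_{i\in I_a}w_iZ_i\Big)\Big\|_F\le C\kappa_2\sum_{i\in I_a}w_i^2\Big(1+\frac{\sqrt L}{J_i}\Big)\le C\kappa_2\frac{\sqrt L}{N(\sqrt L)}. \tag{A.1}$$

The last step uses $1+\sqrt L/J_i\le2\sqrt L/(J_i\wedge\sqrt L)$ and Lemma A.1. Here $\kappa_2\le C$, so (5) bounds the right side by $C\omega_n^2$. Lemmas 1 and A.3 now give part a.

For part b, let $K$ be the integer part of a maximizer in the definition of $\omega_n$. Then $\omega_n\le K^{-\alpha}$ and $\omega_n^2\le2\sqrt K/N(\sqrt K)$. Apply Lemma A.4 with $m=2$ and $\pi=a_n^2\omega_n^2/\|\psi\|^2$. ∎

### A.4 Proof of Theorem 2

*Part a.* Condition on $I_0$ as in Section A.3. Given also the data of $I_3$, the estimates (4) are independent with mean $\theta$, because $\sum_{I_a}W_i=\mathbf I$ and $\sum_{I_a}w_i=1$.

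Fix $a$. The conditional covariance of $\hat\theta_a$ is at most $2V^-+2V^+$, where $V^-$ and $V^+$ are the conditional covariances of $\sum W_iZ_i^-$ and $\sum w_iZ_i^+$. By Lemmas 1 and A.3, it suffices to show that both have Frobenius norm $O_p(\delta_n^2)$.

For $Z_i^+$, Lemma A.2 applies with $\kappa_2=C\tau^{2-m}=CL^{-1/4}$. By (A.1), and (5) at $u=\sqrt L$,

$$\|V^+\|_F\le CL^{1/4}/N(\sqrt L)\le C\delta_n^2.$$

For $Z_i^-$, Lemma A.2 applies with $\kappa_2=C$ and $\kappa_4=C\tau^{4-m}$. The hypothesis on $(m,\alpha)$ is equivalent to $\tau^{4-m}\le L^{2\alpha-3/2}$. So (6) gives $\kappa_4L^2\le CN(L)$.

Let $\Lambda$ be the matrix that Lemma A.2 provides for $Z_i^-$, and put $\Delta=\Lambda-\hat\Lambda$. We have $0\preceq E\hat\Lambda-\Lambda\preceq C\mathbf I/H$ and $|I'|\le N'/H$. Therefore

$$E\|\Delta\|_F^2\le\frac{CL}{H^2}+\sum_{i\in I'}\frac{J_i^2}{N'^2}E|Z_i^-|^4\le\frac{CL}{H^2}+\frac{C\kappa_4L^2}{HN'}\le\frac{CL}{H^2}, \tag{A.2}$$

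where we used Lemma A.1 and $H\le L$.

For $\lambda\ge0$, define

$$g(\lambda)=\Big\{\sum_{i\in I_a}(\lambda+1/h_i)^{-1}\Big\}^{-1},\qquad g_i(\lambda)=\frac{g(\lambda)}{\lambda+1/h_i},\qquad\bar w=\frac H{N_a(H)}.$$

Then $W_i=g_i(\hat\Lambda)$ and $\sum_ig_i=1$. Since

$$\frac{h_i}{1+\lambda H}\le(\lambda+1/h_i)^{-1}\le\frac H{1+\lambda H},$$

we have $0\le g_i\le\bar w$. Consequently, for all $\lambda,\lambda'\ge0$,

$$0\le\sum_ig_i(\lambda)g_i(\lambda')\le\bar w,\qquad0\le g'(\lambda)=\sum_ig_i(\lambda)^2\le\bar w. \tag{A.3}$$

Lemma A.2 gives $\operatorname{cov}(Z_i^-)\preceq C(\hat\Lambda+\mathbf I/h_i)+\Delta$. Hence

$$V^-\preceq Cg(\hat\Lambda)+\sum_iW_i\Delta W_i.$$

In an eigenbasis of $\hat\Lambda$, the last sum multiplies each entry of $\Delta$ by a number in $[0,\bar w]$, by (A.3). Its Frobenius norm is thus at most $\bar w\|\Delta\|_F$.

The ordered eigenvalue vectors of two symmetric matrices are no farther apart than the Frobenius distance between the matrices (Hoffman and Wielandt 1953). With (A.3), this gives $\|g(\hat\Lambda)\|_F\le\|g(\Lambda)\|_F+\bar w\|\Delta\|_F$. Therefore

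$$\|V^-\|_F\le C\|g(\Lambda)\|_F+C\bar w\|\Delta\|_F. \tag{A.4}$$

By (A.2), Lemma A.1, and (5), the second term is $O_p\{\sqrt L/N(L)\}=O_p(\delta_n^2)$.

For the first term, let $\lambda$ be an eigenvalue of $\Lambda$, so that $\lambda\le C$. Let $u$ be the point of $[1,L]$ closest to $1/\lambda$, with $u=L$ if $\lambda=0$. Then $\lambda\le C/u$ and $1/u\le\lambda+1/L$. Hence $\lambda+1/h_i\le C/(h_i\wedge u)$, and

$$g(\lambda)\le\frac C{N_a(u\wedge H)}\le\frac C{N(u)}\le\frac{C\delta_n^2}{\sqrt u}\le C\delta_n^2(\lambda+1/L)^{1/2}.$$

Summing squares over the $\ell L$ eigenvalues gives $\|g(\Lambda)\|_F^2\le C\delta_n^4(\operatorname{tr}\Lambda+\ell)\le C\delta_n^4$. This proves part a.

*Part b.* We use Ingster's random-sign prior. As in Section A.3, choose an integer $K$ with $\delta_n\le K^{-\alpha}$ and $\delta_n^2\le2\sqrt K/N(K)$. Let $\eta_i=\sum_c\zeta_{ic}\psi_c$ with independent standard normal $\zeta_{ic}$. Compare $\beta_1=0$ with $\beta_1=b\sum_c\sigma_c\psi_c$, where $b=a_n\delta_n/\|\psi\|$.

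Whenever subject $i$ visits cell $c$, reveal the coefficient of $\psi_c$ in $\beta_1+\eta_i$. The data can be simulated from these coefficients and the times. Let $n_c$ be the number of subjects visiting $c$. Given the times, the chi-squared divergence satisfies $1+\chi^2=\prod_c\cosh(n_cb^2)$. The Kullback–Leibler divergence is therefore at most $b^4\sum_cn_c^2/2$.

Each $n_c$ is a sum of independent indicators, with $En_c\le N(K)/K$. Thus

$$\delta_n^4E\sum_cn_c^2\le\delta_n^4\{N(K)^2/K+N(K)\}\le4+2K^{1/2-2\alpha}\le6.$$

The divergence is $O(a_n^4)$, and Pinsker's inequality completes the proof. ∎

*Proof of Remark 2.* In the mean model, take $Z_i=J_i^{-1}\sum_j\mathbf B(t_{ij})y_{ij}$, which has mean $\gamma^*$. Conditioning on $\eta_i$ gives $\operatorname{cov}(Z_i)\preceq\Lambda+C\mathbf I/J_i$, where $\Lambda=\operatorname{cov}(\int\mathbf B\eta_i)$ is known and has bounded trace. Use $\hat\theta_a=\sum_{I_a}W_iZ_i$ with $\hat\Lambda=\Lambda$. Then (A.4) holds with $\Delta=0$, and the bound on $\|g(\Lambda)\|_F$ used no further condition on $m$ or $\alpha$. ∎

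### A.5 Proof of Theorem 3

*Part a.* We hide the signal in the span of the error process. The rank of that process exceeds the number of densely observed subjects.

**The design.** Put $\epsilon=(3-4\alpha)/16\in(0,1/16)$, so that $4\alpha=3-16\epsilon$. Let

$$K=\lfloor n^{1/(2-9\epsilon)}\rfloor,\quad n_1=\lceil K^{1-6\epsilon}\rceil,\quad J=\lceil K^{1-\epsilon}\rceil,\quad q=\lceil K^{1-4\epsilon}\rceil,\quad b=\frac{K^{-\alpha}}{\log K}.$$

Give $J$ measurements to each of $n_1$ *dense* subjects, and one to each of the other $n_2\asymp K^{2-9\epsilon}$ *sparse* subjects. Direct substitution shows that

$$b^4\Big(qn_1^2+\frac{n_1n_2J}K+\frac{n_2^2}K+\frac{n_2^2n_1}{q^2}\Big)=O(b^4K^{3-16\epsilon})\to0. \tag{A.5}$$

For $u\le J$, we have $N(u)^2/u\ge4n_1n_2\asymp K^{4\alpha+\epsilon}$. For $J\le u\le K^{1+\epsilon}$, we have $N(u)^2/u\ge(n_1J)^2/K^{1+\epsilon}\ge K^{4\alpha+\epsilon}$. For larger $u$, we have $u^{4\alpha}\ge K^{4\alpha+\epsilon}$. Hence $\delta_n\le CK^{-\alpha-\epsilon/4}$, and so $n^{\epsilon/8}\delta_n=o(b)$. It suffices to prove that $\liminf R_n(b\|\psi\|/2)\ge1/2$.

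**The priors.** Draw $\mathbf a_1,\dots,\mathbf a_K$ independently and uniformly from the unit sphere of $\mathbb R^q$. With independent $\zeta_i\sim N(0,\mathbf I_q)$, set

$$\eta_i=\sum_c(\mathbf a_c^T\zeta_i)\psi_c,\qquad\beta_1=\sum_c(\mathbf a_c^T\mu)\psi_c.$$

Under the null, $\mu=0$. Under the alternative, $\mu\sim N(0,b^2\mathbf I_q)$ independently. Given the $\mathbf a_c$ and $\mu$, the $\eta_i$ are iid centered Gaussian processes with variance at most 1.

Under the alternative, each $\mathbf a_c^T\mu$ is $N(0,b^2)$. So $\max_c|\mathbf a_c^T\mu|\le2b\sqrt{\log K}\le c_0K^{-\alpha}$ with probability tending to 1. Given $\mu$, the variables $(\mathbf a_c^T\mu)^2$ are iid, with mean $|\mu|^2/q$ and second moment at most $3|\mu|^4/q^2$. Therefore $\|\beta_1\|/(b\|\psi\|)\to1$ in probability.

**A more informative experiment.** For dense subjects, put $z_i=\zeta_i+\mu$. Let $\Pi_c$ be the orthogonal projection onto the span of the $z_i$ of the dense subjects visiting cell $c$, and put $\bar{\mathbf a}_c=\Pi_c\mathbf a_c$. Let $\mathcal F$ consist of the dense subjects' times, the $z_i$, and the $\bar{\mathbf a}_c$. A dense response in cell $c$ equals $\psi_c(t_{ij})\bar{\mathbf a}_c^Tz_i+e_{ij}$, so it can be simulated from $\mathcal F$.

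A sparse response in cell $c$ equals $\psi_c(t)\mathbf a_c^T\mu$ plus $N\{0,1+\psi_c(t)^2\}$ noise. Because $|\mathbf a_c|=1$, these noises are, given the times, independent of each other and of $\mathcal F$, $\mu$, and the $\mathbf a_c$. Each such response has precision at most 1 for $\mathbf a_c^T\mu$.

Put $s=2n_2/K$, which grows like a power of $K$. By Chernoff's bound, every cell contains at most $s$ sparse subjects with probability tending to 1. On this event, by sufficiency, the sparse responses can be simulated from

$$Y_c=\mathbf a_c^T\mu+s^{-1/2}\varepsilon_c,\qquad c=1,\dots,K,$$

where the $\varepsilon_c$ are independent standard normal variables. It is therefore enough to compare the two laws of $(\mathcal F,Y)$. Under the null, $Y\sim N(0,\mathbf I/s)$ independently of $\mathcal F$.

**Removing the unrevealed directions.** Under the alternative, we show that $Y$ can be replaced by $Y'$, where $Y_c'=\bar{\mathbf a}_c^T\mu+s^{-1/2}\varepsilon_c$. Condition on $(\mathcal F,\mu)$ with $|\mu|^2\le2qb^2$, an event whose probability tends to 1.

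The vectors $\mathbf a_c-\bar{\mathbf a}_c$ are then independent. Each is uniform on a centered sphere of radius at most 1, in a subspace of dimension at least $q-n_1\ge q/2$. A uniform unit vector $\mathbf a$ in $\mathbb R^d$ satisfies $E\exp(w^T\mathbf a)\le\exp\{|w|^2/(2d)\}$. Hence $\xi_c=(\mathbf a_c-\bar{\mathbf a}_c)^T\mu$ satisfies $Ee^{\lambda\xi_c}\le e^{2\lambda^2b^2}$ for all real $\lambda$.

Let $\xi_c'$ be an independent copy of $\xi_c$, and let $\varepsilon$ be an independent standard normal variable. The conditional chi-squared divergence of $Y_c$ from $Y_c'$ satisfies

$$1+\chi^2=Ee^{s\xi_c\xi_c'}\le Ee^{2s^2b^2\xi_c^2}=Ee^{2sb\xi_c\varepsilon}\le Ee^{8s^2b^4\varepsilon^2}=(1-16s^2b^4)^{-1/2}.$$

By (A.5), $Ks^2b^4\to0$, so the product over cells tends to 1. The replacement thus costs $o(1)$ in total variation.

**Comparing the laws of $\mathcal F$.** Each of the $q$ coordinates of $(z_1,\dots,z_{n_1})$ has covariance $\mathbf I+b^2\mathbf 1\mathbf 1^T$ under the alternative and $\mathbf I$ under the null. Given the times and the $z_i$, the $\bar{\mathbf a}_c$ have the same law under both hypotheses and are independent of $\mu$. The Kullback–Leibler divergence between the laws of $\mathcal F$ is therefore

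$$\tfrac q2\{n_1b^2-\log(1+n_1b^2)\}\le qn_1^2b^4/4\to0.$$

**Comparing the conditional laws.** Under the alternative, $\mu\mid\mathcal F\sim N(\bar\mu,b_1^2\mathbf I)$, where $b_1^2=b^2/(1+n_1b^2)$ and $\bar\mu=b_1^2\sum_iz_i$. Let $Q$ be the matrix with rows $\bar{\mathbf a}_c^T$. Then $Y'\mid\mathcal F\sim N(Q\bar\mu,\ b_1^2QQ^T+\mathbf I/s)$. Its Kullback–Leibler divergence from $N(0,\mathbf I/s)$ is at most

$$\tfrac12s|Q\bar\mu|^2+\tfrac14s^2b^4\|QQ^T\|_F^2. \tag{A.6}$$

The laws of $\mathcal F$ are within $o(1)$ in total variation. By Pinsker's inequality, it is therefore enough to show that the *null* expectation of (A.6) tends to 0.

Condition on the times, and let $n_c$ be the number of dense subjects visiting $c$. Separating these subjects from the others gives

$$E\Big|\Pi_c\sum_iz_i\Big|^2=n_cq+(n_1-n_c)n_c\le2n_cq.$$

Since $\sum_cn_c\le n_1J$,

$$E|Q\bar\mu|^2=q^{-1}\sum_cE|\Pi_c\bar\mu|^2\le2b^4n_1J.$$

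For $c\ne c'$, we have $E(\bar{\mathbf a}_c^T\bar{\mathbf a}_{c'})^2=E\operatorname{tr}(\Pi_c\Pi_{c'})/q^2\le n_1/q^2$. Also $|\bar{\mathbf a}_c|\le1$. Thus $E\|QQ^T\|_F^2\le K+K^2n_1/q^2$. The expectation of (A.6) is at most

$$b^4\big(2n_1n_2J/K+n_2^2/K+n_2^2n_1/q^2\big),$$

which tends to 0 by (A.5). This proves part a.

*Part b.* Put $\vartheta=\alpha m/(m-1)$ and $K=\lfloor n^{1/(\vartheta+1/2)}\rfloor$. Use the design of Section 6.2 with $n_1=\lceil K^\vartheta\rceil$. Then $N(\sqrt K)\le CK^{\vartheta+1/2}$, so Lemma A.4 applies with $\pi=K^{-\vartheta}/\log K$. It gives

$$\liminf R_n(\|\psi\|K^{-\alpha}/\log K)\ge1/2.$$

On the other hand, (7) gives $\delta_n\le CK^{-\vartheta/2-1/8}$. The inequality $\vartheta/2+1/8>\alpha$ is equivalent to $(m-2)(4\alpha-1)<1$. Under that condition, $K^{-\alpha}/\log K$ exceeds $\delta_n$ by a positive power of $n$. ∎
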